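\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Qry}{\mathrm{Queries}_T}
\newcommand{\BReg}{\mathrm{BayesRegret}_T}
\newcommand{\BQry}{\mathrm{BayesQueries}_T}
\newcommand{\tO}{\widetilde O}
\newcommand{\sr}{\sigma_{\mathrm r}}
\newcommand{\sP}{\sigma_{\mathrm P}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clip}{\mathrm{clip}}

\title{Optimal Query Complexity for RL with Preference-based Feedback\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many comparisons of trajectories does an agent need in order to keep its regret over $T$ rounds below $\epsilon T$? For linear MDPs of dimension $d$ with unknown transitions, Wu and Sun gave an efficient algorithm that uses $\tO(d^5(\kappa+B^2)^2/\epsilon^2)$ queries. Here $1/\kappa$ is the smallest slope of the link function and $B$ bounds the reward parameter. We give a polynomial-time algorithm that, with horizon $H$ and $A$ actions, uses
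\[
\tO\big(\kappa^2\,d\min\{d,H\log A\}/\epsilon^2\big)
\]
queries, plus terms of order $1/\epsilon$, for every continuously differentiable link. For the Bradley--Terry--Luce link, $\kappa^2$ improves to $\kappa$. A lower bound shows that, in the worst case over links, the displayed term is optimal in all five parameters up to logarithms. The $\sqrt T$ term of the regret also improves, from $d^3H^{5/2}$ to $d\min\{d,H\log A\}H^{3/2}$. Beyond linear models, Wu and Sun asked for a $1/\epsilon^2$ query bound that is linear in the $\ell_1$-norm eluder dimension. We show that no algorithm has one: a quadratic dependence is necessary.
\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), the agent never sees a reward. It can only ask a person which of two trajectories is better \citep{christiano}. An algorithm for this problem is judged by the reward it loses, the time it takes, and the number of questions it asks. The last is often the binding constraint, because each answer costs human effort.

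\citet{wusun} controlled all three quantities at once in linear MDPs. After rescaling their threshold $\epsilon$ by $\sqrt d$, their main theorem states that, with $\gamma=\sqrt{\kappa+B^2}$,
\begin{equation}\label{eq:ws}
\Reg=\tO\big(\epsilon T+d^3H^{5/2}\gamma\sqrt T+d^{17/2}H^{11/2}\gamma^3\big),\qquad
\Qry=\tO\big(d^5\gamma^4/\epsilon^2\big).
\end{equation}
Their algorithm is efficient whenever the likelihood can be maximized efficiently. The exponent of $\epsilon$ is optimal \citep{sekhari}. They left two questions open: the right dependence on parameters such as $d$ and $H$, and the right dependence on the $\ell_1$-norm eluder dimension for nonlinear rewards.

We answer both questions for the query complexity. Write $m=\min\{d,H\log_2A\}$.

\begin{enumerate}
\item We give a polynomial-time algorithm whose query complexity has leading term $\kappa^2dm/\epsilon^2$ for every continuously differentiable link (Theorem~\ref{thm:main}). When $H$ and $A$ are fixed, this is linear in $d$. For links that are only differentiable, the bound is $\kappa^2d^2m/\epsilon^2$. The algorithm does not need a concave likelihood.

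\item We prove that every algorithm needs $\Omega(\bar\kappa^2dm/\epsilon^2)$ queries, where $1/\bar\kappa$ is the largest slope of the link (Theorem~\ref{thm:lower}). This holds even with known transitions and unlimited computation. An affine link has $\bar\kappa=\kappa$, so the two bounds match.

\item For general reward classes, we show that the coefficient of $1/\epsilon^2$ must be quadratic in the $\ell_1$-norm eluder dimension (Theorem~\ref{thm:eluder}).
\end{enumerate}

Our algorithm chooses its query times without looking at the data, and it reads the answers in $O(\log T)$ batches. The lower bound applies to all adaptive rules. So, in the worst case over links and linear MDPs, selecting queries by uncertainty improves the leading term by at most logarithmic factors. What matters is which trajectories are generated.

\section{Comparison to prior work}

\noindent\textbf{RL with preference-based feedback.}
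The closest work is \citet{wusun}, and we know of no later improvement of \eqref{eq:ws} that bounds regret and queries together under unknown transitions. Smaller query counts are known for the easier task of returning one $\epsilon$-optimal policy. \citet{wang} use $\tO(\kappa^2d^3/\epsilon^2)$ trajectory comparisons, and \citet{zhan} use $\tO(\kappa^2d^2/\epsilon^2)$ up to factors of $B$ and $H$. Both optimize globally over models or policies, with no known efficient implementation. For the logistic link, \citet{schlag} obtain regret $\tO(\sqrt{\kappa d^3T})$, or an $\epsilon$-optimal policy from $\tO(\kappa d^3/\epsilon^2)$ queries. They rely on an RL oracle whose episodes do not count toward the regret. \citet{pavlovic} study kernel MDPs with preferences, and \citet{cassel} and \citet{liuwei} study linear MDPs in which the numerical return is observed.

\medskip\noindent\textbf{RL via randomization.}
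Frequentist analyses of Thompson sampling usually inflate the noise by $\sqrt d$ \citep{agrawal}. For linear bandits, \citet{gopalan} removes the inflation. He freezes the sampling mean over doubling stages and offsets the error of each stage against a Gaussian potential gained in the previous one. Our phases and the cancellation in Appendix~\ref{app:regret} are an adaptation of that argument. Gaussian widths were used earlier for bandit design by \citet{wagenmaker}. Replacing $d$ by the logarithm of the number of arms goes back to \citet{agrawal}, and we use a version for trajectories. Our planner combines least-squares value iteration \citep{jin} with a maximum over perturbations \citep{ishfaq} and loose symmetric clipping \citep{cassel}.

The staged argument needs an estimator whose error is dominated by a Gaussian, which is immediate for least squares. For generalized linear models, dimension-free bounds in a fixed direction are known under smoothness and conditions on the design \citep{li,jun}. Lemma~\ref{lem:est} gives a bound in every seminorm, for every design and every admissible link. It uses a quasi-likelihood estimate \citep{filippi} and a classical one-step Newton correction.

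\medskip\noindent\textbf{Active learning.}
\citet{sekhari} show that regret $T^{1-\beta}$ requires $\Omega(T^{2\beta})$ queries. Theorem~\ref{thm:lower} determines the coefficient for linear MDPs, by Assouad's method. Querying at random times comes from label-efficient prediction \citep{cesa}.

\section{Preliminary}

\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma^2=x^\top\Sigma x$ and $z_+=\max\{z,0\}$. The map $\clip_c$ is the projection onto $[-c,c]$. Unmarked norms are Euclidean or operator norms.

We use the protocol of \citet{wusun}. The MDP has horizon $H$, a fixed initial state $s_1$, a finite set of $A\ge2$ actions, an unknown transition kernel $P$, and an unknown reward $r^\star$ with values in $[0,1]$. The return $r^\star(\tau)$ of a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ is the sum of its rewards. In round $t\in[T]$ the learner chooses policies $\pi_t^0,\pi_t^1$ and observes independent trajectories $\tau_t^0,\tau_t^1$ from them. It may then make a query ($Z_t=1$), which returns a Bernoulli label with mean $\Phi(r^\star(\tau_t^1)-r^\star(\tau_t^0))$. With $V^\pi$ the expected return of $\pi$ and $V^\star=\max_\pi V^\pi$,
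\[
\Reg=\sum_{t=1}^T\big(2V^\star-V^{\pi_t^0}-V^{\pi_t^1}\big),\qquad \Qry=\sum_{t=1}^TZ_t .
\]
When the instance is drawn from a prior, $\BReg$ and $\BQry$ are the expectations of these quantities.

\begin{assumption}\label{asm:link}
The link $\Phi$ is known, takes values in $[0,1]$, and satisfies $\Phi(z)+\Phi(-z)=1$. On $[-H,H]$ it is differentiable with $\kappa^{-1}\le\Phi'\le\bar\kappa^{-1}$.
\end{assumption}

We measure the noise of a comparison by
\[
\nu=\sup_{|z|\le H}\frac{\Phi(z)(1-\Phi(z))}{\Phi'(z)}\in\Big[\frac{\bar\kappa}4,\frac\kappa4\Big],\qquad \sigma=\sqrt{\kappa\nu}\le\frac\kappa2 .
\]
We also fix a number $\rho\in[0,\nu]$ such that
\begin{equation}\label{eq:rho}
\Phi'(z')\le(1+d^{-1/2})\,\Phi'(z)\quad\text{for all } z,z'\in[-H,H]\text{ with }|z-z'|\le\rho ,
\end{equation}
where $d$ is the feature dimension. This is not an extra assumption, since $\rho=0$ is always valid. We read $1/0$ as $\infty$.

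\begin{example}[Link functions]
If $\Phi'$ is continuous, some $\rho>0$ is valid, by uniform continuity. The Bradley--Terry--Luce (BTL) link $\Phi(z)=1/(1+e^{-z})$ has $\nu=1$ and $\sigma=\sqrt\kappa$, and we may take $\rho=1/(2\sqrt d)$. The affine link $\Phi(z)=1/2+z/\kappa$, with $\kappa\ge2H$, has $\bar\kappa=\kappa$ and $\sigma=\kappa/2$, and we may take $\rho=\kappa/4$.
\end{example}

\section{A query-optimal randomized algorithm for linear MDPs}

\begin{assumption}[Linear MDP \citep{jin}]\label{asm:mdp}
There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ such that $P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot)$ and $r^\star(s,a)=\phi(s,a)^\top\theta^\star$. The vector $\mu$ of signed measures satisfies $\|\int V\,d\mu\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$. Also $\|\theta^\star\|\le B$ for a known $B\ge1$.
\end{assumption}

Let $\phi(\tau)=\sum_h\phi(s_h,a_h)$. Assumption~\ref{asm:mdp} is weaker than that of \citet{wusun}, who require $\int\|\mu(s)\|\,ds\le\sqrt d$ and $\|\phi(\tau)\|\le1$.

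\subsection{Algorithm}

Algorithm~\ref{alg:main} receives a query budget $Q\in[T]$. It divides time into blocks of $\lceil T/Q\rceil$ rounds and queries one random round in each block. Phase $k$ has $2^{k-1}$ blocks, and its labels are not read until it ends. In every round, two planners optimize the rewards $\hat\theta+\xi_t$ and $\hat\theta-\xi_t$, where $\xi_t$ is Gaussian. Because the signs are opposite, the cost of the perturbation depends only on $\phi(\tau_t^1)-\phi(\tau_t^0)$, which is the direction that a comparison measures.

\begin{algorithm}[ht]
\caption{Staged LSVI with opposite perturbations}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE budget $Q$ and parameters $\alpha,\sr,R,\sP,J$ from \eqref{eq:params}.
\STATE Set $M\gets\lceil T/Q\rceil$ and $\hat\theta\gets0$. Create two planners $\mathsf{Plan}^0,\mathsf{Plan}^1$.
\FOR{phase $k=1,2,\dots$ (stopping after round $T$)}
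\STATE $\Lambda_0\gets(d\sigma^2/B^2)I$, \ $\Sigma_0\gets\Lambda_0/d$, \ $\cI\gets\emptyset$.
\FOR{block $i=1,\dots,2^{k-1}$}
\STATE Draw $t_i$ uniformly from the next $M$ rounds.
\FOR{each of these $M$ rounds $t$}
\STATE Draw $\xi_t\sim\cN(0,\sr^2\Sigma_{i-1}^{-1})$. Set $\pi_t^1\gets\mathsf{Plan}^1(\hat\theta+\xi_t)$ and $\pi_t^0\gets\mathsf{Plan}^0(\hat\theta-\xi_t)$.
\STATE For $j=0,1$, sample $\tau_t^j\sim\pi_t^j$ and give it to $\mathsf{Plan}^j$. If $t=t_i$, query and store the label $o_i$.
\ENDFOR
\STATE $x_i\gets\phi(\tau_{t_i}^1)-\phi(\tau_{t_i}^0)$. If $\|x_i\|_{\Lambda_{i-1}^{-1}}\le\alpha$, add $i$ to $\cI$.
\STATE $\Lambda_i\gets\Lambda_{i-1}+x_ix_i^\top$, \ $\Sigma_i\gets\Lambda_i/d+\sum_{i'\in\cI}x_{i'}x_{i'}^\top$.
\ENDFOR
\STATE Recompute $\hat\theta$ from the queries of this phase by \eqref{eq:pilot} and \eqref{eq:newton}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The reward estimate.}
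Consider a completed phase with $n$ queries. Write $\Lambda=\Lambda_n$, $\Sigma=\Sigma_n$ and $\psi(z)=\int_0^z\Phi$. First find $\tilde\theta\in\Theta$ that minimizes the convex function $\mathcal L$ over $\Theta$ up to additive error $\nu$, where
\begin{equation}\label{eq:pilot}
\mathcal L(\theta)=\sum_{i=1}^n\big(\psi(x_i^\top\theta)-o_i\,x_i^\top\theta\big),\qquad
\Theta=\{\theta:\|\theta\|\le B,\ |x_i^\top\theta|\le H\text{ for all }i\}.
\end{equation}
Then take one Newton step using only the low-leverage queries $\cI$. With $\tilde z_i=x_i^\top\tilde\theta$, set
\begin{equation}\label{eq:newton}
\hat\theta=\tilde\theta+\widetilde G^{-1}\sum_{i\in\cI}\big(o_i-\Phi(\tilde z_i)\big)x_i,\qquad
\widetilde G=\frac{\Lambda}{\kappa d}+\sum_{i\in\cI}\Phi'(\tilde z_i)\,x_ix_i^\top .
\end{equation}
On the queries in $\cI$, the first estimate is accurate enough for the link to be nearly affine. The other queries may leave a bias, so they enter $\Sigma$ only with weight $1/d$.

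\medskip\noindent\textbf{The planner.}
Each planner keeps the multiset $\mathcal D$ of all transitions $(s,a,s')$ in the trajectories it has received, pooled over steps and phases. On input $\theta$, it forms $\Gamma=I+\sum_{\mathcal D}\phi(s,a)\phi(s,a)^\top$ and draws independent $\zeta_1,\dots,\zeta_J\sim\cN(0,\sP^2\Gamma^{-1})$. It sets $b(s,a)=\max_{i\le J}|\phi(s,a)^\top\zeta_i|$ and $\hat q_H(s,a)=\phi(s,a)^\top\theta$. Going backward in $h$, it defines
\begin{align*}
\hat V_{h}(s)&=\clip_{(H-h+1)R}\big(\max_a\hat q_h(s,a)\big) &&(h\le H),\\
\hat w_h&=\Gamma^{-1}\sum_{\mathcal D}\phi(s,a)\hat V_{h+1}(s'),\qquad
\hat q_h(s,a)=\phi(s,a)^\top(\theta+\hat w_h)+b(s,a) &&(h<H).
\end{align*}
It returns the policy that is greedy for $\hat q$.

\subsection{Analysis}

In this section $\tO$ hides powers of $\log\big(dHTB(1+1/\nu)/\delta\big)$. The next theorem is proved in Appendix~\ref{app:main}.

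\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:link} and~\ref{asm:mdp} hold, and let $m=\min\{d,H\log_2A\}$. For $\epsilon>0$ define
\[
Q_\epsilon=\frac{\sigma^2dm}{\epsilon^2}+\frac{BHd\sqrt m}{\epsilon}
+\min\Big\{\frac{\sigma^2d^2m}{\epsilon^2},\ \frac{\sigma^2d^2\sqrt m}{\rho\,\epsilon}\Big\}.
\]
Algorithm~\ref{alg:main} with $Q=\min\{T,\lceil Q_\epsilon\rceil\}$ always satisfies $\Qry\le\lceil Q_\epsilon\rceil$. With probability at least $1-\delta$,
\[
\Reg=\tO\Big(\epsilon T+\big(\sigma\sqrt{dm}+BdmH^{3/2}\big)\sqrt T+\sigma d\sqrt m\,\min\big\{\sqrt T,\ \sigma d/\rho\big\}\Big).
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Leading terms when the regret is $\tO(\epsilon T+c\sqrt T)$. Query terms of order $1/\epsilon$ and regret terms free of $T$ are omitted.}
\medskip
\begin{tabular}{lll}
\toprule
& Queries & Coefficient $c$\\
\midrule
\citet{wusun}, as stated & $(\kappa+B^2)^2d^5/\epsilon^2$ & $\sqrt{\kappa+B^2}\,d^3H^{5/2}$\\
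Theorem~\ref{thm:main}, any link & $\kappa^2d^2m/\epsilon^2$ & $\kappa d\sqrt m+BdmH^{3/2}$\\
Theorem~\ref{thm:main}, continuous $\Phi'$ & $\kappa^2dm/\epsilon^2$ & $\kappa\sqrt{dm}+BdmH^{3/2}$\\
Theorem~\ref{thm:main}, BTL & $\kappa dm/\epsilon^2$ & $\sqrt{\kappa dm}+BdmH^{3/2}$\\
Theorem~\ref{thm:lower}, lower bound & $\bar\kappa^2dm/\epsilon^2$ & \\
\bottomrule
\end{tabular}
\end{table}

The lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge8$, $H\ge2$ and $A\ge2$, let $\Phi$ satisfy Assumption~\ref{asm:link}, and let $0<\epsilon\le\min\{1/2,\bar\kappa/8,B/\sqrt d\}$. Suppose an algorithm has $\E[\Reg]\le\epsilon T$ on every instance satisfying Assumption~\ref{asm:mdp}. Then on some such instance
\[
\E[\Qry]\ge2^{-15}\,\bar\kappa^2dm/\epsilon^2 .
\]
This remains true if the algorithm is given the transition kernel.
\end{theorem}

To compare the two theorems, fix $\beta\in(0,1/2)$ and a link with continuous derivative. For all large $T$, the number of queries needed for expected regret $T^{1-\beta}$ lies between $\Omega(\bar\kappa^2dmT^{2\beta})$ and $\tO(\sigma^2dmT^{2\beta})$. (For the upper bound, take $\delta=1/T$ and let $\epsilon$ be $T^{-\beta}$ divided by the hidden logarithms.) So the dependence on $d$ and $A$ is tight for each such link. For the affine link, and hence in the worst case over such links with a given $\kappa$, the answer is
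\[
\widetilde\Theta\big(\kappa^2\,d\min\{d,H\log A\}\,T^{2\beta}\big).
\]
If returns are known to lie in $[0,1]$, the interval $[-H,H]$ can be replaced by $[-1,1]$ throughout. The hard instances have this property, so the bounds then match for BTL as well.

Three gaps remain. For BTL with returns in $[0,H]$, the bounds differ by a factor of order $\kappa$. When only $\rho=0$ is valid, the upper bound loses a factor $d$. Finally, we do not claim that the cost $BdmH^{3/2}\sqrt T$ of learning the transitions, or the lower-order terms, are optimal.

\medskip\noindent\textbf{The power of $\kappa$.}
For general links our regret is linear in $\kappa$, while \eqref{eq:ws} has $\sqrt\kappa$. The latter cannot hold for all links. Take the affine link, fix $d,H,A,B$, and let $T=\kappa^3\to\infty$. At most $T$ queries are possible, so Theorem~\ref{thm:lower} forces regret $\Omega(\kappa\sqrt T)=\Omega(\kappa^{5/2})$, whereas \eqref{eq:ws} would give $\tO(\kappa^2)$. Appendix~\ref{app:lower} shows that this argument also applies under the normalization of \citet{wusun}. The discrepancy comes from their reward estimation lemma, which bounds $(\Phi(z)-\Phi(z'))^2$ below by $(z-z')^2/\kappa$ where Assumption~\ref{asm:link} gives $(z-z')^2/\kappa^2$. For BTL, Theorem~\ref{thm:main} does achieve $\sqrt\kappa$.

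\medskip\noindent\textbf{Running time.}
Each $\hat q_h$ is a maximum of $2J$ linear functions of $\phi$. The algorithm therefore needs the action set only to compute $\arg\max_a\phi(s,a)^\top w$. This takes $O(Ad)$ time by enumeration, and any linear optimization oracle can be used when $A$ is exponentially large. Problem \eqref{eq:pilot} is convex for every link, and averaged projected gradient descent solves it to accuracy $\nu$ in $O((BHn/\nu)^2)$ steps. Counting evaluations of $\Phi$, $\Phi'$ and the oracle as single operations, the total time is polynomial in $d,H,T,B,1/\bar\kappa$ and $\log(1/\delta)$.

\section{A query lower bound beyond linear models}

Let $\mathcal F$ be a class of real functions. Its $\ell_p$-norm eluder dimension $\dim_p(\mathcal F,\epsilon)$ \citep{russo,liu} is the greatest length of a sequence $v_1,v_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, each index $t$ has witnesses $f_t,f_t'\in\mathcal F$ with
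\[
\sum_{s<t}|(f_t-f_t')(v_s)|^p\le(\epsilon')^p\qquad\text{and}\qquad|(f_t-f_t')(v_t)|>\epsilon' .
\]
For a reward class $\mathcal R$, let $\widetilde{\mathcal R}$ consist of the functions $(\tau,\tau')\mapsto r(\tau)-r(\tau')$ with $r\in\mathcal R$. The second theorem of \citet{wusun} gives Bayesian regret $\tO(\epsilon T+\dim_1\sqrt T)$ with $\tO(\dim_2/\epsilon^2)$ queries. Here the dimensions are those of $\widetilde{\mathcal R}$, and we suppress $\kappa$, entropy factors and the transition term. Since $\dim_1$ can be much smaller than $\dim_2$ \citep{liu}, they asked whether $\dim_1$ can replace $\dim_2$ in this query bound. The next theorem, proved in Appendix~\ref{app:eluder}, shows that it cannot.

\begin{theorem}\label{thm:eluder}
(i) Every class satisfies $\dim_2(\mathcal F,\epsilon)\le16\dim_1(\mathcal F,\epsilon)^2$.

(ii) Let $n$ be a sufficiently large perfect square and let $0<\Delta\le1/4$. There is a problem with $H=1$, link $\Phi(z)=(1+z)/2$, and a uniform prior on a class $\mathcal R$ of $n$ rewards, such that $\dim_1(\widetilde{\mathcal R},\epsilon)\le24\sqrt n$ for all $\epsilon>0$, and every algorithm with $\BReg\le\Delta T/16$ has $\BQry\ge n/(192\Delta^2)$.
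\end{theorem}

By (i), the bound of Wu and Sun is $\tO(\dim_1^2/\epsilon^2)$. By (ii), no algorithm with their regret guarantee can use $\tO(\dim_1^c/\epsilon^2)$ queries with $c<2$, for any $\epsilon=T^{-\beta}$ with $\beta\in(0,1/2)$. To see this, let $n$ be a small enough power of $T$ and set $\Delta=\epsilon n^{(2-c)/8}$. The entropy factors are $O(\log n)$ and the regret guarantee is $o(\Delta T)$. So $\Omega(n^{1/2+c/4}/\epsilon^2)$ queries are needed, which exceeds $\tO(n^{c/2}/\epsilon^2)$.

\section{Conclusion}

In linear MDPs, regret $\epsilon T$ costs $\widetilde\Theta(\kappa^2d\min\{d,H\log A\}/\epsilon^2)$ preference queries in the worst case over continuously differentiable links, once $\epsilon$ is small and $T$ is large enough to learn the transitions. A polynomial-time algorithm with data-independent query times attains this. For general reward classes, the cost is quadratic in the $\ell_1$-norm eluder dimension.

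\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notations}

Let $\ell=\lceil\log(100\,dHTB(1+1/\nu)/\delta)\rceil\ge5$. The parameters are
\begin{equation}\label{eq:params}
\alpha=\frac{\rho}{5\sigma\sqrt{d\ell}},\quad \sr=C_1\sigma\ell,\quad R=C_2B\sqrt m\,\ell^2,\quad \sP=C_3HR\sqrt d\,\ell,\quad J=6\ell .
\end{equation}
Here $C_1,C_2,C_3$ are large absolute constants, chosen in this order. The letter $C$ denotes absolute constants that do not depend on them.

We call an event \emph{likely} if it fails with probability at most $e^{-\ell}$. The proof intersects fewer than $100T$ likely events, so the total failure probability is at most $\delta$.

Regret is nonnegative in each round, so we may complete the last block and analyze $T'=M\lceil T/M\rceil\le2T$ rounds. We may also assume $T\ge dH$, since otherwise $\Reg\le2HT\le2\sqrt d\,H^{3/2}\sqrt T$.

Let $\phi^\pi=\E_\pi\phi(\tau)$ and $y_t=\phi(\tau_t^1)-\phi(\tau_t^0)$. Let $\theta_t^j$ be the input of $\mathsf{Plan}^j$ in round $t$, and define the planning error
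\[
\err_t^j=\max_\pi\langle\phi^\pi-\phi^{\pi_t^j},\theta_t^j\rangle .
\]
For a seminorm $N$ and a matrix $\Sigma\succ0$, let $w_N(\Sigma)=\E N(g)$ with $g\sim\cN(0,\Sigma^{-1})$. We will often use that $\|y_t\|\le2H$ and $\Sigma_i\succeq(\sigma^2/B^2)I$.

\subsection{Supporting lemmas}

The quantity $H\log A$ enters through one fact. Under any policy, the law of a trajectory has density at most $A^H$ with respect to its law under the uniform policy.

\begin{lemma}\label{lem:bits}
Suppose that, given the past, $\zeta\sim\cN(0,K)$ with $K\succ0$ is drawn before the trajectories of a round. The two policies may depend on $\zeta$. Let $y\in\mathbb R^d$ be a fixed function of the two trajectories. With probability at least $1-e^{-3\ell}$, we have $|y^\top\zeta|\le C\sqrt{m\ell}\,\|y\|_K$.
\end{lemma}
\begin{proof}
If $m=d$, use $|y^\top\zeta|\le\|y\|_K\|\zeta\|_{K^{-1}}$ and Lemma~\ref{lem:gauss}(d). Otherwise, compare with two uniform policies, under which $y$ is independent of $\zeta$. The density bound gives $\Pr(|y^\top\zeta|>z\|y\|_K)\le2A^{2H}e^{-z^2/2}$. Take $z^2=4H\log A+8\ell$.
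\end{proof}

To measure the rewards given to the planners, we use the seminorm
\[
U(\theta)=\frac{\|\theta\|}{\sqrt d}+\sup_\pi\Big(\E_\pi\sum_{h=1}^H|\phi(s_h,a_h)^\top\theta|^\ell\Big)^{1/\ell}.
\]

\begin{lemma}\label{lem:U}
We have $U(\theta)\le4\|\theta\|$ and $w_U(I)\le C\sqrt{m\ell}$. If $U(\theta)\le R/e$, then every policy satisfies $\E_\pi\sum_h(|\phi(s_h,a_h)^\top\theta|-R)_+\le R/T$.
\end{lemma}
\begin{proof}
The first claim follows from $H^{1/\ell}\le e$, and it gives $w_U(I)\le4\sqrt d$. Now let $p=\ell+H\log A$. By Jensen's inequality and the density bound, the supremum in $U(\theta)$ is at most
\[
H^{1/\ell}A^{H/p}\Big(\E_{\rm unif}\sum_h|\phi(s_h,a_h)^\top\theta|^p\Big)^{1/p}.
\]
For $\theta\sim\cN(0,I)$, Jensen's inequality bounds the mean of this by $e^2(Hp^{p/2})^{1/p}\le e^3\sqrt p$. Since $\min\{d,p\}\le m+\ell$, the second claim follows. For the last claim, $(|z|-R)_+\le|z|^\ell/R^{\ell-1}$ gives the bound $Re^{-\ell}\le R/T$.
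\end{proof}

\subsection{Statistical upper bounds}

For the next three lemmas, fix a completed phase and condition on everything up to its end except its labels. The labels have not been used yet. Hence $x_1,\dots,x_n,\cI,\Lambda,\Sigma$ are fixed, and the $o_i$ are independent Bernoulli variables with means $\Phi(z_i)$, where $z_i=x_i^\top\theta^\star\in[-H,H]$. A \emph{fixed} seminorm may depend on everything we have conditioned on.

Let $u_i=\tilde z_i-z_i$, and let $c_i\ge1/\kappa$ be the infimum of $\Phi'$ on the closed segment between $z_i$ and $\tilde z_i$.

\begin{lemma}[First estimate]\label{lem:pilot}
It is likely that $\sum_{i\le n}c_iu_i^2\le24\nu d\ell$ and $\|\tilde\theta-\theta^\star\|_\Lambda\le5\sigma\sqrt{d\ell}$.
\end{lemma}
\begin{proof}
Let $z,z+u\in[-H,H]$ and let $o$ be Bernoulli with mean $p=\Phi(z)$. We first show that
\begin{equation}\label{eq:mgf}
\nu\log\E e^{ou/\nu}\le\psi(z+u)-\psi(z).
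\end{equation}
If $p\in\{0,1\}$, this is convexity of $\psi$. Otherwise the left side equals $\int_0^u\mathrm{logit}^{-1}(\mathrm{logit}\,p+v/\nu)\,dv$. The definition of $\nu$ gives $(\mathrm{logit}\,\Phi)'\ge1/\nu$ on $(-H,H)$. So the integrand is at most $\Phi(z+v)$ when $v\ge0$ and at least $\Phi(z+v)$ when $v\le0$. This proves \eqref{eq:mgf}.

By independence, $\E\exp\big((\mathcal L(\theta^\star)-\mathcal L(\theta))/\nu\big)\le1$ for each $\theta\in\Theta$. The function $\mathcal L$ is $2Hn$-Lipschitz, and $\Theta$ contains a $\nu/(2Hn)$-net of size at most $(1+4BHn/\nu)^d\le e^{d\ell}$. By Markov's inequality and a union bound, it is likely that
\[
\mathcal L(\theta)\ge\mathcal L(\theta^\star)-\nu(d\ell+\ell+1)\quad\text{for all }\theta\in\Theta .
\]
On the other hand, $\theta^\star\in\Theta$, so $\mathcal L(\tilde\theta)\le\mathcal L(\theta^\star)+\nu$. Since $\psi''\ge c_i$ between $z_i$ and $\tilde z_i$,
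\[
\mathcal L\Big(\frac{\tilde\theta+\theta^\star}2\Big)\le\mathcal L(\theta^\star)+\frac\nu2-\frac18\sum_ic_iu_i^2 .
\]
The two displays give the first claim. Then $\|\tilde\theta-\theta^\star\|_\Lambda^2\le4d\sigma^2+\kappa\sum_ic_iu_i^2\le25\sigma^2d\ell$.
\end{proof}

Define
\[
G=\frac{\Lambda}{\kappa d}+\sum_{i\in\cI}\Phi'(z_i)x_ix_i^\top\succeq\frac\Sigma\kappa,\qquad S=\sum_{i\in\cI}\big(o_i-\Phi(z_i)\big)x_i .
\]
The matrix $G$ does not depend on the labels.

\begin{lemma}[Linear part]\label{lem:linear}
For a fixed seminorm $N$, it is likely that $N(G^{-1}S)\le C\sqrt\nu\,\ell\,w_N(G)$.
\end{lemma}
\begin{proof}
All sums are over $\cI$. Let $o_i'$ be independent copies of the labels, let $\chi_i=|o_i-o_i'|\in\{0,1\}$, and let $g_i$ be independent standard Gaussians. The difference $o_i-o_i'$ has the law of $\chi_i\,\mathrm{sign}(g_i)$, and $\mathrm{sign}(g_i)=\sqrt{\pi/2}\,\E[g_i\mid\mathrm{sign}(g_i)]$. Applying Jensen's inequality twice,
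\[
\E N(G^{-1}S)^\ell\le(\pi/2)^{\ell/2}\,\E N\Big(G^{-1}\sum_ig_i\chi_ix_i\Big)^\ell .
\]
Put $Y=\sum_i\chi_iG^{-1/2}x_ix_i^\top G^{-1/2}$. Given the $\chi_i$, the vector on the right is Gaussian with covariance at most $\|Y\|G^{-1}$. By Lemma~\ref{lem:gauss}(a) and (c),
\[
\big(\E N(G^{-1}S)^\ell\big)^{1/\ell}\le C\sqrt\ell\,w_N(G)\,\big(\E\|Y\|^{\ell/2}\big)^{1/\ell}.
\]
Each summand of $Y$ has norm at most $\|x_i\|_{G^{-1}}^2\le\kappa d\alpha^2\le\nu$, where we used $\rho\le\nu$. Also $\E\chi_i=2\Phi(z_i)(1-\Phi(z_i))\le2\nu\Phi'(z_i)$, so $\|\E Y\|\le2\nu$. Lemma~\ref{lem:tropp} gives $\E e^{\|Y\|/\nu}\le de^4$. Since $z^\ell\le\ell^\ell e^z$ for $z\ge0$, we get $(\E\|Y\|^{\ell/2})^{1/\ell}\le C\sqrt{\nu\ell}$. Markov's inequality for the $\ell$-th moment completes the proof.
\end{proof}

\begin{lemma}[Reward estimation error]\label{lem:est}
For a fixed seminorm $N$, on the intersection of three likely events,
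\[
N(\hat\theta-\theta^\star)\le\frac{\sr}{16}\,w_N(\Sigma).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pilot}, and apply Lemma~\ref{lem:linear} to both $N$ and $\|\cdot\|_G$. The latter gives $\|S\|_{G^{-1}}\le C\ell\sqrt{\nu d}$.

For $i\in\cI$ we have $|u_i|\le\|x_i\|_{\Lambda^{-1}}\|\tilde\theta-\theta^\star\|_\Lambda\le\rho$. By \eqref{eq:rho}, all values of $\Phi'$ between $z_i$ and $\tilde z_i$ lie in $[c_i,(1+d^{-1/2})c_i]$. Therefore
\[
\widetilde G\succeq G/2,\qquad -d^{-1/2}G\preceq\widetilde G-G\preceq d^{-1/2}G .
\]
By the mean value theorem, the remainder $E_i=\Phi(z_i)-\Phi(\tilde z_i)+\Phi'(\tilde z_i)u_i$ satisfies $|E_i|\le d^{-1/2}c_i|u_i|$.

Write $\hat\theta-\theta^\star=G^{-1}S+v$. Substituting in \eqref{eq:newton} gives
\[
\widetilde Gv=(G-\widetilde G)G^{-1}S+\sum_{i\in\cI}E_ix_i+\frac{\Lambda(\tilde\theta-\theta^\star)}{\kappa d}.
\]
We bound the three terms in the norm $\|\cdot\|_{G^{-1}}$.
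\begin{itemize}
\item The first is at most $d^{-1/2}\|S\|_{G^{-1}}\le C\sqrt\nu\,\ell$.
\item Since $G\succeq\sum_{\cI}c_ix_ix_i^\top$, Cauchy--Schwarz bounds the second by $(\sum_{\cI}E_i^2/c_i)^{1/2}\le\sqrt{24\nu\ell}$.
\item Since $G\succeq\Lambda/(\kappa d)$, the third is at most $\|\tilde\theta-\theta^\star\|_\Lambda/\sqrt{\kappa d}\le5\sqrt{\nu\ell}$.
\end{itemize}
Now $\|v\|_G^2\le2v^\top\widetilde Gv\le2\|v\|_G\|\widetilde Gv\|_{G^{-1}}$, so $\|v\|_G\le C\sqrt\nu\,\ell$. By Lemma~\ref{lem:gauss}(b) and Lemma~\ref{lem:linear}, $N(\hat\theta-\theta^\star)\le C\sqrt\nu\,\ell\,w_N(G)$. Finally, $w_N(G)\le\sqrt\kappa\,w_N(\Sigma)$ by Lemma~\ref{lem:gauss}(a). The claim follows when $C_1$ is large enough.
\end{proof}

\begin{lemma}[Size of the planner inputs]\label{lem:inputs}
On the intersection of three likely events per phase and one per round, $U(\theta_t^j)\le R/e$ for all $t$ and $j$.
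\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:U} and~\ref{lem:gauss}(a), every $\Sigma_i$ satisfies $w_U(\Sigma_i)\le C(B/\sigma)\sqrt{m\ell}$. Apply Lemma~\ref{lem:est} with $N=U$ to each estimate, and Lemma~\ref{lem:gauss}(c) to each $\xi_t$. The first phase uses $\hat\theta=0$. In all cases
\[
U(\theta_t^j)\le4B+C\sqrt\ell\,\sr\,(B/\sigma)\sqrt{m\ell}\le R/e
\]
when $C_2$ is large enough.
\end{proof}

\begin{lemma}[Planning error]\label{lem:plan}
Fix $j\in\{0,1\}$. On the intersection of $3T'+2$ likely events, the following holds. If $U(\theta_t^j)\le R/e$ for all $t$, then $\sum_{t\le T'}\err_t^j=\tO(BdmH^{3/2}\sqrt T)$.
\end{lemma}
\begin{proof}
We drop $j$ and index the planner's objects by the round. Let $u_t(s,a)=\sP\|\phi(s,a)\|_{\Gamma_t^{-1}}\le\sP$. Let $\pi_t^\circ$ be a deterministic optimal policy for the reward $\phi^\top\theta_t$ in the true MDP. It is determined before the vectors $\zeta_{t,i}$ are drawn.

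\emph{Step 1: the bonus.} For each $t$, the following three events are likely.
\begin{enumerate}
\item[(a)] $\|\zeta_{t,i}\|_{\Gamma_t}\le4\sP\sqrt{d\ell}$ for all $i\le J$.
\item[(b)] $b_t\le C\sqrt{m\ell}\,u_t$ at every state--action pair of the realized trajectory $\tau_t$.
\item[(c)] $\E_{\pi_t^\circ}\sum_{h<H}(u_t-b_t)_+(s_h,a_h)\le\sP/T$.
\end{enumerate}
Events (a) and (b) follow from Lemmas~\ref{lem:gauss}(d) and~\ref{lem:bits}, because $JHe^{-3\ell}\le e^{-\ell}$. For (c), a standard Gaussian has absolute value below one with probability less than $0.69$. So for each fixed $(s,a)$ we have $\Pr(b_t<u_t)\le0.69^J\le e^{-2\ell}$. The left side of (c) therefore has mean at most $\sP He^{-2\ell}$. Now apply Markov's inequality and $HT\le e^\ell$.

\emph{Step 2: the regression.} Let $W=R\sqrt d+H^2RT'+4\sP\sqrt{d\ell}$. Let $\mathcal V$ be the class of functions
\[
s\mapsto\clip_{hR}\Big(\max_a\max_{i\le2J}\phi(s,a)^\top w_i\Big),\qquad h\in[H],\quad\|w_i\|\le W .
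\]
We have $\|\theta_t\|\le R\sqrt d$ and $\|\hat w_{t,h}\|\le H^2RT'$. So under (a), every $\hat V_{t,h}$ lies in $\mathcal V$. The logarithm of the sup-norm covering number of $\mathcal V$ at scale $R/T'$ is at most
\[
\log H+2Jd\log(1+2WT'/R)\le Cd\ell^2\log(eC_3).
\]
For $V\in\mathcal V$, put $w^V=\int V\,d\mu$, so that $PV=\phi^\top w^V$ and $\|w^V\|\le HR\sqrt d$. The ridge estimate with target $V$ differs from $w^V$ by
\[
\Gamma_t^{-1}\Big(\sum_{\mathcal D}\phi(s,a)\big(V(s')-PV(s,a)\big)-w^V\Big).
\]
By Lemma~\ref{lem:jin}, it is likely that, for all $t$ and all $V\in\mathcal V$, this vector has $\Gamma_t$-norm at most $CHR\sqrt d\,\ell\sqrt{\log(eC_3)}$. That is at most $\sP$ when $C_3$ is large enough. Hence
\begin{equation}\label{eq:regression}
|\phi(s,a)^\top\hat w_{t,h}-P\hat V_{t,h+1}(s,a)|\le u_t(s,a)\quad\text{for all }t,s,a\text{ and }h<H.
\end{equation}

\emph{Step 3: one round.} Fix $t$. Let $\chi=(|\phi^\top\theta_t|-R)_+$, and let $\bar V_h^\pi$ be the value function of $\pi$ for the reward $\clip_R(\phi^\top\theta_t)$. For deterministic $\pi$ and $h<H$, \eqref{eq:regression} gives
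\[
\big|\hat q_{t,h}-\bar V_h^\pi-b_t-P(\hat V_{t,h+1}-\bar V_{h+1}^\pi)\big|\le u_t+\chi\quad\text{at every pair }(s,\pi_h(s)).
\]
At $h=H$ we have $|\hat q_{t,H}-\bar V_H^\pi|\le\chi$ at such pairs. The value $\bar V_h^\pi(s)$ lies in the interval to which $\hat V_{t,h}$ is clipped. Therefore
\begin{align*}
\big(\bar V_h^{\pi_t^\circ}(s)-\hat V_{t,h}(s)\big)_+&\le\big(\bar V_h^{\pi_t^\circ}(s)-\hat q_{t,h}(s,\pi_{t,h}^\circ(s))\big)_+,\\
\big(\hat V_{t,h}(s)-\bar V_h^{\pi_t}(s)\big)_+&\le\big(\hat q_{t,h}(s,\pi_{t,h}(s))-\bar V_h^{\pi_t}(s)\big)_+ .
\end{align*}
Unroll the first inequality along $\pi_t^\circ$ and the second along $\pi_t$. With $Y_t=\sum_{h<H}(u_t+b_t)(s_h,a_h)$, event (c) and Lemma~\ref{lem:U} give
\[
\bar V_1^{\pi_t^\circ}(s_1)-\hat V_{t,1}(s_1)\le\frac{\sP+R}T,\qquad
\hat V_{t,1}(s_1)-\bar V_1^{\pi_t}(s_1)\le\E_{\pi_t}Y_t+\frac RT .
\]
Clipping the reward changes the value of each policy by at most $R/T$, again by Lemma~\ref{lem:U}. So $\err_t\le\E_{\pi_t}Y_t+(\sP+4R)/T$.

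\emph{Step 4: the sum.} Event (a) is determined before $\tau_t$ is drawn, and it implies $Y_t\le5H\sP\sqrt{d\ell}$. Apply Lemma~\ref{lem:freedman} to $Y_t$ times the indicator of (a). Let $a_t=\sum_{h<H}\|\phi(s_{t,h},a_{t,h})\|^2_{\Gamma_t^{-1}}\le H$. On one more likely event, (b) and Cauchy--Schwarz give
\[
\sum_t\E_{\pi_t}Y_t\le C\sP\sqrt{m\ell}\sum_t\sqrt{Ha_t}+CH\sP\sqrt d\,\ell^{3/2}.
\]
By Lemma~\ref{lem:potential}, $\sum_t\min\{1,a_t\}\le2d\log(1+HT')\le2d\ell$. Treating the rounds with $a_t>1$ separately, we get $\sum_t\sqrt{Ha_t}\le\sqrt{2HT'd\ell}+2Hd\ell$. Since $T\ge dH$ and $\sP=\tO(BH\sqrt{dm})$, the lemma follows.
\end{proof}

\subsection{Bounding regret}\label{app:regret}

We work with an arbitrary budget $Q\in[T]$. Let $\pi^\star$ be optimal, and put $v_\pi=\phi^\pi-\phi^{\pi^\star}$ and $\Delta_\pi=V^\star-V^\pi=-\langle v_\pi,\theta^\star\rangle$. Define
\[
F(u)=\sup_\pi\big\{|\langle v_\pi,u\rangle|-\Delta_\pi\big\}.
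\]
This function is convex, and $0\le F(u)\le2H\|u\|$. Let $e_k=\hat\theta-\theta^\star$ be the error of the estimate used in phase $k$. Let $\E_t$ denote expectation given the history before $\xi_t$ is drawn.

\medskip\noindent\textbf{One round.}
Let $t$ lie in phase $k$. Every policy satisfies $|\langle v_\pi,e_k\rangle|\le(\Delta_\pi+F(4e_k))/4$. Insert this into both sides of $\langle v_\pi,\theta_t^1\rangle\le\langle v_{\pi_t^1},\theta_t^1\rangle+\err_t^1$, where $\theta_t^1=\theta^\star+e_k+\xi_t$. Since $\Delta_\pi\ge0$, we obtain
\[
\sup_\pi\big\{\langle v_\pi,\xi_t\rangle-2\Delta_\pi\big\}\le\langle v_{\pi_t^1},\xi_t\rangle-\tfrac34\Delta_{\pi_t^1}+\tfrac12F(4e_k)+\err_t^1 .
\]
The same inequality holds for $\pi_t^0$ with $-\xi_t$. The two left sides are nonnegative, and the larger one equals $2F(\xi_t/2)$. Adding the two inequalities gives
\begin{equation}\label{eq:round}
\tfrac34\big(\Delta_{\pi_t^0}+\Delta_{\pi_t^1}\big)\le\langle y_t,\xi_t\rangle+\big[F(4e_k)-2\E_tF(\xi_t/2)\big]+X_t+\err_t^0+\err_t^1,
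\end{equation}
where $X_t=\langle\phi^{\pi_t^1}-\phi^{\pi_t^0}-y_t,\xi_t\rangle+2\E_tF(\xi_t/2)-2F(\xi_t/2)$. Lemmas~\ref{lem:inputs} and~\ref{lem:plan} bound the sum of the planning errors. We now sum the other three terms.

\medskip\noindent\textbf{The martingale term.}
We have $\E_tX_t=0$ and $|X_t|\le6H\|\xi_t\|+2H\E_t\|\xi_t\|$. Also $\E_t\|\xi_t\|\le\sr B\sqrt d/\sigma$. By Lemma~\ref{lem:gauss}(c), $X_t$ is conditionally sub-Gaussian with parameter $CH\sr B\sqrt d/\sigma$. Azuma's inequality shows that $\sum_tX_t\le\tO(BH\sqrt{dT})$ is likely.

\medskip\noindent\textbf{The bracketed term.}
Consider a completed phase $k$ with final matrix $\Sigma$, and let $g\sim\cN(0,\Sigma^{-1})$. Define
\[
W_k=\E_gF(\sr g/2)+\frac1T,\qquad N_k(u)=\sup_\pi\frac{|\langle v_\pi,u\rangle|}{\Delta_\pi+W_k}.
\]
The seminorm $N_k$ does not depend on the labels of phase $k$. From $|\langle v_\pi,u\rangle|\le\Delta_\pi+F(u)$ we get $N_k(u)\le1+F(u)/W_k$. Hence $\E_gN_k(\sr g/2)\le2$, that is, $w_{N_k}(\Sigma)\le4/\sr$. Lemma~\ref{lem:est} then gives $N_k(4e_{k+1})\le1$, which means $F(4e_{k+1})\le W_k$.

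Within a phase, the matrices $\Sigma_i$ increase. So Lemma~\ref{lem:gauss}(a) gives $\E_tF(\xi_t/2)\ge W_k-1/T$ for every round $t$ of phase $k$. Phase $k+1$ has at most twice as many rounds as phase $k$. Its terms $F(4e_{k+1})$ are therefore cancelled by the terms $-2\E_tF(\xi_t/2)$ of phase $k$, up to $2/T$ for each round of phase $k$. The first phase has $M$ rounds and $F(4e_1)\le8HB$. In total, the bracketed terms sum to at most $8MHB+4$.

\medskip\noindent\textbf{The exploration term.}
Let $\Sigma_{(t)}$ be the matrix used to draw $\xi_t$. By Lemma~\ref{lem:bits}, for each $t$ it is likely that
\begin{equation}\label{eq:explore}
\langle y_t,\xi_t\rangle\le C\sr\sqrt{m\ell}\,\|y_t\|_{\Sigma_{(t)}^{-1}}.
\end{equation}
These norms are at most $L=2HB/\sigma$.

The query time $t_i$ does not affect the trajectories of its own block. Given those trajectories and the past, the mean of $\|x_i\|_{\Sigma_{i-1}^{-1}}$ is therefore the average of $\|y_t\|_{\Sigma_{(t)}^{-1}}$ over the block. By Lemma~\ref{lem:freedman}, it is likely that
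\begin{equation}\label{eq:subsample}
\sum_t\|y_t\|_{\Sigma_{(t)}^{-1}}\le2M\Big(\sum_{\text{phases}}\sum_i\|x_i\|_{\Sigma_{i-1}^{-1}}+L\ell\Big).
\end{equation}

Fix a phase. It has at most $Q$ blocks. Since $\sigma\ge2\nu$, both $\log\det\Sigma_i$ and $\log\det\Lambda_i$ grow by at most $d\log(1+8H^2B^2T/\sigma^2)\le2d\ell$ during the phase. Let $D=4d\ell$ and $\lambda_i=\|x_i\|_{\Lambda_{i-1}^{-1}}$. Lemma~\ref{lem:potential} gives
\[
\sum_{i\in\cI}\min\big\{1,\|x_i\|^2_{\Sigma_{i-1}^{-1}}\big\}\le D,\qquad\sum_i\min\{1,\lambda_i^2\}\le D .
\]
We split $\sum_i\|x_i\|_{\Sigma_{i-1}^{-1}}$ into three parts.
\begin{itemize}
\item The indices in $\cI$ contribute at most $\sqrt{QD}+DL$.
\item At most $D$ indices have $\lambda_i>1$, and they contribute at most $DL$.
\item The remaining indices have $\alpha<\lambda_i\le1$ and $\|x_i\|_{\Sigma_{i-1}^{-1}}\le\sqrt d\,\lambda_i$. They contribute at most $\sqrt d\min\{\sqrt{QD},D/\alpha\}$.
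\end{itemize}
Hence
\begin{equation}\label{eq:phase}
\sum_i\|x_i\|_{\Sigma_{i-1}^{-1}}=\tO\Big(\sqrt{dQ}+\frac{dHB}\sigma+d\min\Big\{\sqrt Q,\frac{\sigma d}\rho\Big\}\Big).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
There are at most $1+\log_2Q$ phases, and $M\le2T/Q$. Summing \eqref{eq:round} and using \eqref{eq:explore}--\eqref{eq:phase}, we find that with probability at least $1-\delta$,
\begin{equation}\label{eq:budget}
\Reg=\tO\Big(\sigma T\sqrt{\frac{dm}Q}+BdmH^{3/2}\sqrt T+\frac{Td\sqrt m}Q\Big(BH+\sigma\min\Big\{\sqrt Q,\frac{\sigma d}\rho\Big\}\Big)\Big).
\end{equation}

\subsection{Bounding number of queries}

There are $\lceil T/M\rceil\le Q$ blocks, and each has at most one query. So $\Qry\le Q\le\lceil Q_\epsilon\rceil$. If $Q=\lceil Q_\epsilon\rceil$, the first and third terms of \eqref{eq:budget} are $O(\epsilon T)$ by the definition of $Q_\epsilon$. Otherwise $Q=T$, and \eqref{eq:budget} is the regret bound of the theorem without the term $\epsilon T$. This proves Theorem~\ref{thm:main}. \qed

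\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{The instances.}
Set
\[
b=\min\{\lfloor\log_2A\rfloor,\lfloor d/4\rfloor\},\quad k=\min\{H-1,\lfloor d/(4b)\rfloor\},\quad c=\lfloor d/(4kb)\rfloor,\quad\Delta=\frac\epsilon{kb}.
\]
Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we have $kb\ge m/8$ and $d/8\le kcb\le d/4$.

The states form layers $0,\dots,k+1$. Layer $0$ is $\{s_1\}$, and layer $k+1$ is a single absorbing state. Each of the layers $1,\dots,k$ has $c$ states, which we call \emph{inner}. From layer $j\le k$, every action leads to a uniformly random state of layer $j+1$. So every policy visits each inner state with probability $1/c$.

Label the actions by vectors $a\in\{\pm1\}^b$, using every vector at least once. An instance is indexed by signs $\omega_{s,l}$, one for each inner state $s$ and each $l\in[b]$. The reward is
\[
r_\omega(s,a)=\Delta\sum_{l=1}^b(1+a_l\omega_{s,l})
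\]
at inner states and zero elsewhere. All rewards and returns lie in $[0,2\epsilon]\subseteq[0,1]$.

Use one coordinate for each layer and $b$ coordinates for each inner state. This takes $k+2+kcb\le d$ coordinates. The feature $\phi(s,a)$ has the entry $1/\sqrt2$ in the coordinate of the layer of $s$. If $s$ is inner, it also has $a/\sqrt{2b}$ in the coordinates of $s$. Thus $\|\phi\|\le1$.

Let the component of $\mu$ for layer $j$ be $\sqrt2$ times the next-state law from that layer, and let the other components be zero. Then $\|\int V\,d\mu\|^2\le2(k+2)\|V\|_\infty^2\le d\|V\|_\infty^2$. Let $\theta^\star$ have the entry $\sqrt2\,b\Delta$ for each of the layers $1,\dots,k$, the entries $\sqrt{2b}\,\Delta\omega_{s,l}$ for the inner states, and zeros elsewhere. Then $\phi^\top\theta^\star=r_\omega$ and $\|\theta^\star\|^2\le4kcb^2\Delta^2\le d\epsilon^2\le B^2$. So Assumption~\ref{asm:mdp} holds, and the features and transitions do not depend on $\omega$.

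If $d\ge5H^4$ and $\epsilon\le B/(H\sqrt d)$, the triple $(\phi/H,H\mu,H\theta^\star)$ describes the same MDP and meets the stricter normalization of \citet{wusun}. Indeed, $\sum_s\|H\mu(s)\|\le\sqrt2H(H+1)\le\sqrt d$.

\medskip\noindent\textbf{Low regret forces distinguishability.}
Let $\mathbb P_\omega$ be the law of the interaction, and let $\omega'$ be $\omega$ with the sign $(s,l)$ flipped. A bar denotes the average over uniform $\omega$ and $(s,l)$. Let $f_{s,l}\in[0,1]$ be the probability of choosing $a_l=1$ given a visit to $s$, averaged over the $2T$ policies played. Each wrong sign costs $2\Delta$, so
\[
\Reg=\frac{4\Delta T}c\sum_{s,l}\big|f_{s,l}-\mathbf 1\{\omega_{s,l}=1\}\big| .
\]
The expectations of the $(s,l)$ summand under $\omega$ and under $\omega'$ add up to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})$. Averaging over $\omega$ gives
\[
\epsilon T\ge2\Delta Tkb\,(1-\overline{\mathrm{TV}})=2\epsilon T(1-\overline{\mathrm{TV}}).
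\]
So $\overline{\mathrm{TV}}\ge1/2$. By the inequalities of Pinsker and Jensen, the average $\overline{\mathrm{KL}}$ of $\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})$ is at least $1/2$.

\medskip\noindent\textbf{Each query carries little information.}
Return differences are at most $2\epsilon\le\bar\kappa/4$ in absolute value, so all label means lie in $[1/4,3/4]$. Flipping $(s,l)$ changes the mean of a label by at most $4\Delta/\bar\kappa$, and only if one of the two trajectories visits $s$. Let $n_s$ be the number of such queries. The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. The chain rule therefore gives
\[
\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le\frac{256\Delta^2}{3\bar\kappa^2}\,\E_\omega n_s .
\]
There are $kc$ inner states, and $\sum_sn_s\le2k\,\Qry$. Let $\bar Q$ be the average of $\E_\omega\Qry$ over $\omega$. Then $\frac12\le\frac{512\Delta^2\bar Q}{3\bar\kappa^2c}$, and so
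\[
\bar Q\ge\frac{3\bar\kappa^2(kcb)(kb)}{1024\,\epsilon^2}\ge2^{-15}\,\frac{\bar\kappa^2dm}{\epsilon^2}.
\]
Some $\omega$ attains at least the average. \qed

\section{Proof of Theorem~\ref{thm:eluder}}\label{app:eluder}

\noindent\textbf{Part (i).}
Take an $\ell_2$ eluder sequence of length $n$ at scale $\epsilon'$. By Cauchy--Schwarz, $\sum_{s<t}|(f_t-f_t')(v_s)|\le\epsilon'\sqrt n$ for each $t$. Keep each index independently with probability $1/(2\sqrt n)$. Call a kept index $t$ \emph{good} if this sum, restricted to the kept $s<t$, is at most $\epsilon'$. By Markov's inequality, a kept index is good with probability at least $1/2$. So some outcome has at least $\sqrt n/4$ good indices. They form an $\ell_1$ eluder sequence at scale $\epsilon'$.

\medskip\noindent\textbf{Part (ii): the class.}
There is one state, and the actions are $j\in[n]$, with $n\ge16$. For signs $g_{ij}$ to be chosen, let
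\[
r_i(j)=\tfrac12+\Delta\big(\mathbf 1\{i=j\}+g_{ij}/\sqrt n\big),\qquad i\in[n].
\]
For pairs $u=(i,i')$ and $v=(j,j')$, put $D(u,v)=r_i(j)-r_i(j')-r_{i'}(j)+r_{i'}(j')$. Then $|D|\le3\Delta$. Call the entry $(u,v)$ \emph{large} if $|D(u,v)|\ge\Delta/\sqrt n$. We view pairs as edges on $[n]$. Set $L=12\sqrt n$ and $k=\lceil33\log n\rceil$, and take $n$ large enough that $k\le\sqrt{L/2}$.

We claim that the signs can be chosen so that, for every forest $\mathcal U$ with $k$ edges and every forest $\mathcal W$ with $L$ edges, more than $kL/4$ entries of $\mathcal U\times\mathcal W$ are large.

Draw the signs independently and uniformly, and fix the two forests. Order the edges of each forest so that every edge has an endpoint that lies in no earlier edge. List the entries in lexicographic order. Each entry then involves a sign that appears in no earlier entry, with coefficient $\pm\Delta/\sqrt n$. Given all the other signs, the entry is large with probability at least $1/2$. So the number of large entries dominates a $\mathrm{Binomial}(kL,1/2)$ variable, and it is at most $kL/4$ with probability at most $e^{-kL/8}$. There are at most $n^{4L}$ pairs of forests, and $n^{4L}e^{-kL/8}<1$. This proves the claim. Fix such signs.

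\medskip\noindent\textbf{The eluder dimension.}
Suppose $v_1,\dots,v_{2L}$ is an $\ell_1$ eluder sequence for $\widetilde{\mathcal R}$ with witness pairs $u_t$. Then
\[
\sum_{s<t}|D(u_t,v_s)|\le\epsilon'<|D(u_t,v_t)|\le3\Delta .
\]
No $u_t$ or $v_t$ is a loop. The edges $v_t$ form a forest: if $v_t$ closed a cycle, $D(u_t,v_t)$ would be a signed sum of distinct earlier terms $D(u_t,v_s)$, contradicting the display. The edges $u_t$ are distinct, because $|D(u_s,v_s)|>\epsilon'\ge|D(u_t,v_s)|$ for $s<t$.

The $L$ distinct edges $u_{L+1},\dots,u_{2L}$ touch at least $\sqrt{2L}$ vertices. So they contain a forest with at least $\sqrt{L/2}$ edges, and hence a forest $\mathcal U$ with $k$ edges. By the display, each edge of $\mathcal U$ has fewer than $3\sqrt n=L/4$ large entries in $\mathcal W=\{v_1,\dots,v_L\}$. This contradicts the claim. Hence $\dim_1(\widetilde{\mathcal R},\epsilon)<2L=24\sqrt n$.

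\medskip\noindent\textbf{The number of queries.}
Let $\bar Q=\BQry$, and let $f_i$ be the fraction of the $2T$ actions played that equal $i$. Under $r_i$, every other action loses at least $\Delta/2$. So $\BReg\le\Delta T/16$ implies $\frac1n\sum_i\E_i(1-f_i)\le1/16$. The events $\mathcal E_i=\{f_i>1/2,\ \Qry\le8\bar Q\}$ are disjoint. Applying Markov's inequality twice gives $\frac1n\sum_i\mathbb P_i(\mathcal E_i)\ge3/4$.

Stop the algorithm when it attempts to exceed $8\bar Q$ queries. This does not change the events $\mathcal E_i$. Let $\mathbb P_0$ be the law of the stopped interaction when all labels are fair coins. Then $\frac1n\sum_i\mathbb P_0(\mathcal E_i)\le1/n\le1/4$. By the inequalities of Pinsker and Jensen, $\frac1n\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\ge1/2$.

Consider a query on $(j,j')$, and let $z_i=r_i(j)-r_i(j')$, so that $|z_i|\le1/2$. The query contributes $-\frac12\log(1-z_i^2)\le z_i^2$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_i)$. Moreover $z_i^2\le2\Delta^2(\mathbf 1\{i\in\{j,j'\}\}+4/n)$, whose average over $i$ is at most $12\Delta^2/n$. By the chain rule, $1/2\le8\bar Q\cdot12\Delta^2/n$. Thus $\bar Q\ge n/(192\Delta^2)$. \qed

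\section{Technical lemmas}

All the results in this section are standard.

\begin{lemma}[Gaussian facts]\label{lem:gauss}
Let $g\sim\cN(0,\Sigma^{-1})$ in $\mathbb R^d$, and let $N$ be a seminorm.
\begin{enumerate}
\item[(a)] The mean of a nonnegative convex function of a centered Gaussian vector is nondecreasing in the covariance, in the positive semidefinite order.
\item[(b)] $N(u)\le\sqrt{\pi/2}\,\|u\|_\Sigma\,w_N(\Sigma)$ for all $u$.
\item[(c)] $(\E N(g)^p)^{1/p}\le C\sqrt p\,w_N(\Sigma)$ for $p\ge1$. Hence $N(g)\le C\sqrt\ell\,w_N(\Sigma)$ with probability at least $1-e^{-\ell}$.
\item[(d)] $\|g\|_\Sigma\le\sqrt d+\sqrt{6\ell}$ with probability at least $1-e^{-3\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), add an independent Gaussian and use Jensen's inequality. For (b), apply (a) to $uu^\top/\|u\|_\Sigma^2\preceq\Sigma^{-1}$. Parts (c) and (d) follow from Gaussian concentration for Lipschitz functions. In (c), the Lipschitz constant is given by (b).
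\end{proof}

\begin{lemma}[Elliptical potential]\label{lem:potential}
Let $K_0\succ0$ and $K_i\succeq K_{i-1}+Y_i$ with $Y_i\succeq0$. Then
\[
\sum_{i\le n}\min\{1,\mathrm{tr}(K_{i-1}^{-1}Y_i)\}\le2\log(\det K_n/\det K_0).
\]
\end{lemma}
\begin{proof}
Use $\det K_i\ge(1+\mathrm{tr}(K_{i-1}^{-1}Y_i))\det K_{i-1}$ and $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$.
\end{proof}

\begin{lemma}\label{lem:freedman}
Let $Y_1,\dots,Y_n\in[0,L]$ be adapted to a filtration $(\mathcal F_i)$. With probability at least $1-e^{-\ell}$, we have $\sum_i\E[Y_i\mid\mathcal F_{i-1}]\le2\sum_iY_i+2L\ell$.
\end{lemma}
\begin{proof}
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\E[Y_i\mid\mathcal F_{i-1}]/2-Y_i)/L\big)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp}, Lemmas 3.4 and 5.8]\label{lem:tropp}
Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most one. Then $\E\,\mathrm{tr}\,e^Y\le d\exp\big((e-1)\|\E Y\|\big)$.
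\end{lemma}

\begin{lemma}[\citealp{jin}, Lemma D.4]\label{lem:jin}
Let the states $s_i'$ be adapted to $(\mathcal F_i)$, and let $\phi_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable with $\|\phi_i\|\le1$. Let $\Gamma_k=I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded in absolute value by $L$, with sup-norm covering number $N_\varepsilon$ at scale $\varepsilon$. With probability at least $1-e^{-\ell}$, for all $k$ and all $V\in\mathcal V$,
\[
\Big\|\sum_{i\le k}\phi_i\big(V(s_i')-\E[V(s_i')\mid\mathcal F_{i-1}]\big)\Big\|_{\Gamma_k^{-1}}^2\le4L^2\Big(\frac d2\log(1+k)+\log N_\varepsilon+\ell\Big)+8k^2\varepsilon^2 .
\]
\end{lemma}

\end{document}
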